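\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\para}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathcal{P}_p}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\rate}{\varepsilon_{n,p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\sG}{\mathsf{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\title{Minimax Rates for Influence Diagnostics\\ with Fewer Samples than Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well population influence diagnostics can be estimated when a
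generalized linear model has more parameters $p$ than samples $n$. The model may be
misspecified, the design is an unknown sub-Gaussian distribution with a
well-conditioned Hessian, and nothing is assumed sparse. The influence of a typical
datapoint cannot be estimated in this regime. We show that the distribution of
influence can, and that its minimax rate in Wasserstein distance is
$\min\{1,\sqrt{\log(2p/n)/\log n}\}$. This is also the minimax rate of the maximum
subset influence, up to a factor $\log\log n$ that disappears once
$p/n\ge(\log\log n)^2$. Both can therefore be estimated consistently if and only if
$p\le n^{1+o(1)}$. The estimator runs in time $O(n^{1+\eta}p)$ for any fixed $\eta>0$.
\end{abstract}

\section{INTRODUCTION}

Influence diagnostics measure how much a conclusion drawn from a model depends on single
datapoints \citep{hampel,koh} or on a small fraction of the data \citep{broderick}. A
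diagnostic computed on one sample tells us about the underlying population only if it
is close to its population value. \citet{fisher} made this question precise for
generalized linear models. They identified the population maximum subset influence as
a superquantile of the influence scores, and proved that the empirical diagnostics
converge when the sample size is large compared with an effective dimension.

Influence diagnostics are often applied to models with more parameters than samples.
There the empirical Hessian is singular, the population minimizer cannot be recovered,
and the plug-in analysis does not apply. It is natural to suspect that the population
diagnostics are then out of reach.

We show that this is true of the individual scores and false for their distribution.
For small fixed $\varepsilon$, the distribution of the scores, and with it the maximum
subset influence, can be estimated to accuracy $\varepsilon$ from
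$p^{1-\Theta(\varepsilon^2)}$ samples, and this many are necessary. One can thus learn
how influential the most influential part of the population is, without being able to
fit the model or to score a typical member.

Estimation from fewer samples than parameters, with unknown covariance, was known for
quantities such as the residual variance in well-specified models with Gaussian or
product-type designs \citep{kv}. Those quantities reduce to quadratic forms in the
inverse covariance. We have no such reduction: the minimizer solves a nonlinear
equation under an unknown non-Gaussian design, and then enters a nonsmooth functional.
Our approach continues the ridge regularization path analytically from infinite
penalty, where its Taylor coefficients have unbiased estimators, to zero penalty. It
estimates other population quantities as well, such as the loss of the best logistic
predictor under arbitrary labels.

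\para{Outline}
Section~\ref{sec:bg} defines the diagnostics. Section~\ref{sec:err} gives statistical
and computational bounds for a general class of functionals. Section~\ref{sec:mis}
applies them to the maximum subset influence, states the lower bounds, and reviews
earlier work. Full proofs are in the appendix.

\section{INFLUENCE FUNCTIONS AND THEIR DISTRIBUTION}\label{sec:bg}

We observe $n\ge3$ independent copies of $Z=(X,Y)\sim P$ with $X\in\R^p$. The loss of
$\theta\in\R^p$ at $z=(x,y)$ is $\ell(y,\ip{x}{\theta})$, and primes denote derivatives
of $\ell$ in its second argument. Let
\[
F(\theta)=\E[\ell(Y,\ip{X}{\theta})-\ell(Y,0)],\qquad
\theta_\star=\arg\min F,\qquad H_\star=\nabla^2F(\theta_\star).
\]
We assume no model for $Y$ given $X$.

\para{Influence Scores}
The population influence function is
$I(z)=-\ell'(y,\ip{x}{\theta_\star})H_\star^{-1}x$. Fix a unit vector $a$ and the test
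function $h(\theta)=\ip{a}{\theta}$, for instance a treatment coefficient. With
$u_\star=H_\star^{-1}a$, the influence of $z$ on $h$ is
\[
\phi(z)=\ip{a}{I(z)}=-\ell'(y,\ip{x}{\theta_\star})\,\ip{x}{u_\star}.
\]
We call the law $\nu$ of $\phi(Z)$ the \emph{influence distribution}.

\para{Most Influential Subset}
To first order, the largest increase in $h$ obtainable by deleting a fraction
$\alpha\in(0,1)$ of the population is \citep{fisher}
\[
I_\alpha(h)=\sup\Big\{\E_Q[\phi(Z)]:\ \frac{dQ}{dP}\le\frac1{1-\alpha}\Big\}
=S_\alpha(\nu),
\]
where $Q$ ranges over probability measures and $S_\alpha$ is the superquantile. Writing
$\W$ for the Wasserstein distance of order one, we have (Appendix~\ref{app:tools})
\begin{equation}\label{eq:sq}
(1-\alpha)\,|S_\alpha(\nu)-S_\alpha(\nu')|\le\W(\nu,\nu').
\end{equation}
An estimate of $\nu$ therefore estimates $I_\alpha(h)$ at all levels $\alpha$ at once.

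\section{ERROR ANALYSIS IN THE OVERPARAMETERIZED REGIME}\label{sec:err}

The bounds are expressed through
\[
\gamma=\max\Big\{1,\frac pn\Big\},\qquad
\rate=\min\Big\{1,\sqrt{\frac{\log(2\gamma)}{\log n}}\Big\}.
\]

\subsection{Statistical Error Bound}

\para{Assumptions}
Fix a constant $K\ge1$.
\begin{enumerate}[label=(\alph*),nosep]
\item\label{as:loss} For every $y$, the loss is convex and pseudo self-concordant
\citep{bach}, that is, $|\ell'''|\le K\ell''$ on $\R$. Moreover, $\ell''(y,\cdot)$
extends holomorphically to the strip $|\im s|<1/K$, where
$|\ell''(y,s)|\le Ke^{K|s|}$.
\item\label{as:tail} $\E\exp(\ip{X}{v}^2/K^2)\le2$ for all unit vectors $v$, and
$\E\,\ell'(Y,0)^4\le K^4$.
\item\label{as:cond} The minimizer exists, its Euclidean norm satisfies
$|\theta_\star|\le K$, and $H_\star\succeq \mathbf I/K$.
\end{enumerate}
Given a loss satisfying \ref{as:loss}, let $\Pp$ be the set of distributions satisfying
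\ref{as:tail} and \ref{as:cond}.

\para{Example}
Assumption \ref{as:loss} holds with an absolute constant for least squares
($\ell''=1$), logistic regression ($\ell''=1/(4\cosh^2(s/2))$), and Poisson regression
($\ell''=e^s$). Assumption \ref{as:tail} allows discrete designs, mixtures, and
dependent coordinates.

\para{Statistical Error Bound}
We estimate all functionals of the form
\[
L(\psi)=\E\,\psi\big(Y,\ip{X}{\theta_\star},\ip{X}{u_\star}\big).
\]
Say that $\psi$ has \emph{envelope} $b$ if $|\psi(y,0)|\le b(y)$ and, for each $r\ge0$,
$\psi(y,\cdot)$ is $b(y)e^{2Kr}$-Lipschitz on the centered disc of radius $r$ in
$\R^2$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\begin{theorem}\label{thm:main}
There are a constant $C$, depending only on $K$, and an estimator $\hat L(\psi)$, linear
in $\psi$, such that for all $n,p$, all $P\in\Pp$, and all $\psi$ with envelope $b$,
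\[
|\E\hat L(\psi)-L(\psi)|\le C\|b(Y)\|_4\,\rate,\qquad
\sqrt{\Var\hat L(\psi)}\le C\|b(Y)\|_4\,n^{-1/4}.
\]
In addition, for each fixed unit vector $x$, both $\ip{x}{\theta_\star}$ and
$\ip{x}{u_\star}$ can be estimated with root mean squared error at most $C\rate$.
\end{theorem}

\para{Remark}
The estimators use no knowledge of $P$ other than $K$. The choice
$\psi(y,s,t)=\ell(y,s)-\ell(y,0)$ estimates the optimal population risk
$F(\theta_\star)$. The last statement gives the influence $\phi(z)$ of a fixed point of
bounded norm. It also lets us take for $h$ the loss at such a point, since
$\nabla h(\theta_\star)$ is then an estimable multiple of a known vector. It does not
give the score of a typical point, whose norm is of order $\sqrt p$.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
We first show that a bounded polynomial of degree $D$ in the moment tensors of $P$ has
an unbiased estimator with variance about $(C\gamma)^D/n$. We can therefore afford a
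degree of order $\rate^{-2}$.

Next, we approximate $(\theta_\star,u_\star)$ to accuracy $2^{-j}$ by such a polynomial
of degree $e^{C\sqrt j}$. For this we replace the loss by an entire function, after
which the ridge path is holomorphic in a strip of width about $j^{-1/2}$, and we resum
its Taylor series.

Finally, we smooth $\psi$ at scale $1/T$. The smoothed function needs degree $T^2$, so
direct composition would exceed the budget. Instead we expand it separately in each
increment between consecutive accuracy levels. Level $j$ needs only order $T^22^{-j}$,
and the total degree is $T^2\sum_j2^{-j}e^{C\sqrt j}=O(T^2)$. The full proof is in
Appendix~\ref{app:main}.
\end{proof}

\subsection{Computational Bound}

The estimator never forms a moment tensor or a Hessian. It uses products of the data
matrix with vectors, and some scalar weights $c(Y_i)$. These weights are one- or
two-dimensional integrals that do not involve $X$. We count the evaluation of a weight
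as one operation; for binary labels they can be tabulated in advance.

\begin{proposition}\label{prop:cost}
For any $\eta>0$, the estimators of Theorem~\ref{thm:main} can be chosen to use
$O(n^{1+\eta}p)$ arithmetic operations. The constants then depend on $K$ and $\eta$.
\end{proposition}

\section{MOST INFLUENTIAL DATA SUBSETS}\label{sec:mis}

\para{Statistical Bound}
Applying Theorem~\ref{thm:main} to Lipschitz functions of the score recovers the
influence distribution.

\begin{theorem}\label{thm:upper}
For any $\eta>0$, there are $C=C(K,\eta)$ and an estimator $\hat\nu$, computable in
$O(n^{1+\eta}p)$ operations, such that for all $P\in\Pp$,
\[
\E\sup_{0<\alpha<1}(1-\alpha)\,|S_\alpha(\hat\nu)-I_\alpha(h)|
\ \le\ \E\,\W(\hat\nu,\nu)\ \le\ C\rate .
\]
\end{theorem}

\para{Lower Bounds}
The infima below are over all estimators, with no limit on computation.

\begin{theorem}\label{thm:lower}
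Let $\ell$ be the least squares, logistic, or Poisson loss, and fix $\alpha\in(0,1)$.
There are $K_0,n_0,c>0$, depending only on $\alpha$, such that for $K\ge K_0$ and
$p\ge n\ge n_0$,
\begin{align}
\inf_{\hat\nu}\sup_{P\in\Pp}\E\,\W(\hat\nu,\nu)&\ge c\,\rate,\label{eq:lb1}\\
\inf_{\hat I}\sup_{P\in\Pp}\E\,|\hat I-I_\alpha(h)|&\ge
c\,\rate\,\min\Big\{1,\frac{\sqrt{p/n}}{\log\log n}\Big\},\label{eq:lb2}\\
\inf_{\hat\phi}\sup_{P\in\Pp}\E\int(\hat\phi-\phi)^2\,dP&\ge c.\label{eq:lb3}
\end{align}
\end{theorem}

Thus $\rate$ is the minimax rate for the influence distribution for every $p\ge n$. It
is the minimax rate for the maximum subset influence whenever $p\ge n(\log\log n)^2$.
For $p$ between $n$ and this value, our two bounds on the subset influence differ by a
factor of at most $\log\log n$, which we have not removed. In contrast,
\eqref{eq:lb3} shows that the scores themselves cannot be estimated for any $p\ge n$.
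Since $\rate\to0$ exactly when $\log\gamma=o(\log n)$, the two theorems give a sharp
threshold.

\begin{corollary}
Let $\ell$, $\alpha$, and $K$ be as in Theorem~\ref{thm:lower}, and let $p=p_n$ be any
sequence. Then $I_\alpha(h)$ can be estimated with risk tending to zero uniformly over
$\Pp$ if and only if $\limsup_n\log p_n/\log n\le1$. The same holds for $\nu$.
\end{corollary}

To prove Theorem~\ref{thm:lower}, we hide part of $u_\star$ in a random direction, along
which two designs agree in their first moments. The sample carries some information
about this direction, but we show that its posterior stays diffuse. This lets us pass
from one design to the other one datapoint at a time. The proofs are in
Appendices~\ref{app:upper} and~\ref{app:lower}.

\para{Related Work}
\citet{fisher} bound the squared error of the empirical subset influence by
$p_\star/n$, up to logarithms and model constants, where $p_\star$ is an effective
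dimension that equals $p$ in well-specified models. Later work studies deletions from a
given sample: auditing \citep{rh1}, exact search \citep{konrad}, the accuracy of
approximations \citep{rh2}, and the behavior of fitted estimators in high dimensions
\citep{azar,cui}. Our target is the population diagnostic.

The closest work is that of \citet{kv}. With unknown covariance and $n\ll p$, they
estimate the residual variance of a well-specified linear model whose design is a
linear image of i.i.d.\ coordinates. They also estimate the classification error of a
well-specified logistic model with Gaussian design. Their lower bounds and those of
\citet{vg} already place the boundary at $p=n^{1+o(1)}$ for the residual variance in the
Gaussian linear model. \citet{kv} leave general losses open, and expect that
classification, or misspecification with unknown covariance, requires further
assumptions. Theorem~\ref{thm:main} shows that \ref{as:loss}--\ref{as:cond} suffice for
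estimating the optimal loss. \citet{clm} obtain root-$n$ estimators in well-specified
generalized linear models with Gaussian or product-type designs, when the covariance is
known or the sample covariance is invertible. We know of no earlier consistent estimator
of $\nu$ or $I_\alpha(h)$ over a class like $\Pp$ with $p\ge n$.

Several ingredients are borrowed. Polynomial approximation paired with moment matching
goes back to \citet{lns} and \citet{cailow}. Multilinear bias corrections appear in
\citet{robins} and \citet{kl}. We also use the logarithmic change of variable of
\citet{barvinok}, the regularized sinc kernel \citep{qian}, an allocation across levels
in the spirit of \citet{giles}, and the hidden-direction distributions of \citet{dks}.

\section{CONCLUSION}

Population influence diagnostics of misspecified generalized linear models remain
estimable up to dimension $n^{1+o(1)}$, in nearly linear time, and no further. The
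optimal rate is logarithmic and our constants are not optimized, so these results
describe the limits of the problem and do not yet give a practical procedure. By
Theorem~\ref{thm:lower}, polynomial rates for $p\ge n$ require more assumptions. We
leave open the factor $\log\log n$ in \eqref{eq:lb2}, the optimal rate for $p=o(n)$,
and the corresponding theory for exact refitting in place of its linearization.

\clearpage
\appendix
\part*{Appendix}

\section{Notation Review}

We write $|\cdot|$ for the Euclidean norm on real and complex vectors. Matrices and
multilinear maps carry the operator norm. The positive constants $C,c$ depend only on
$K$ and may change from line to line. For $w=(\theta,u)\in\mathbb C^{2p}$ we set
$x\cdot w=(x^\top\theta,x^\top u)$. With $w_\star=(\theta_\star,u_\star)$, we have
$|w_\star|\le2K$ and $L(\psi)=\E\psi(Y,X\cdot w_\star)$. Other symbols are local to the
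section that introduces them.

By \ref{as:tail}, for unit $v$, $q\ge1$, and $t\ge0$,
\[
\|\ip{X}{v}\|_q\le C\sqrt q,\qquad \E e^{t|\ip{X}{v}|}\le2e^{K^2t^2/4}.
\]
We use these bounds together with H\"older's inequality throughout. The standard facts
(T1)--(T5) are stated in Appendix~\ref{app:tools}.

\section{Statistical Error Bound}\label{app:main}

\subsection{Setup}

There is a constant $C_0$ such that, for all $d\ge0$ and unit vectors $v_1,\dots,v_d$,
\begin{equation}\label{eq:holder}
\Big\|c(Y)\prod_{i=1}^d\ip{X}{v_i}\Big\|_2
\le\|c(Y)\|_4\prod_{i=1}^d\|\ip{X}{v_i}\|_{4d}
\le2^{-d}(C_0\sqrt d)^d\|c(Y)\|_4,
\end{equation}
where $0^0=1$. A \emph{feature} is a map
$z\mapsto(C_0\sqrt d)^{-d}c(y)x^{\otimes d}$ with $\|c(Y)\|_4\le1$. A finite list of
features defines a map $\mathsf f(z)$ into a direct sum $\mathbb T$ of spaces of real
symmetric tensors. For $\st\in\mathbb T$, let $\|\st\|$ be the largest operator norm of
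its components. The moment vector $\sm=\E\mathsf f(Z)$ satisfies $\|\sm\|\le1$. A
polynomial on $\mathbb T$ keeps its supremum over the unit ball when more features are
appended to the list.

We need two results, both proved in Section~\ref{app:inter}.

\begin{proposition}\label{prop:unbiased}
Consider a list of $N$ features. Let $\Phi:\mathbb T\to\R$ be a polynomial of degree at
most $D$, where $1\le D\le n$, with $|\Phi|\le M$ on the unit ball. Then $\Phi(\sm)$ has
an unbiased estimator $\hat\Phi$, linear in $\Phi$, with
$\Var\hat\Phi\le NM^2(C\gamma)^D/n$.
\end{proposition}

\begin{proposition}\label{prop:path}
There is a constant $C$ such that the following holds with
$N_j=\lceil e^{C\sqrt j}\rceil$. For every $j\ge1$ there are a list of at most $N_j$
features and a polynomial map $V_j:\mathbb T\to\R^{2p}$ of degree at most $N_j$,
neither depending on $P$, such that
\[
\sup_{\|\st\|\le1}|V_j(\st)|\le e^{N_j},\qquad
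|V_j(\sm)-w_\star|\le2^{-j}\quad\text{for all }P\in\Pp.
\]
\end{proposition}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Set $T^2=c_0\log n/\log(2\gamma)$, where the small constant $c_0\le1$ is chosen in
Step~5. If $T<2$, then $\rate\ge c$ and the zero estimator satisfies all the claims. So
let $T\ge2$. The construction below is linear in $\psi$ and does not depend on how the
features are normalized. We may therefore assume $\|b(Y)\|_4=1$.

\textbf{Step 1. Smooth $\psi$.}
Let $\bar\psi(y,v)$ be the value of $\psi(y,\cdot)$ at the projection of $v\in\R^2$ onto
the disc of radius $r_T=(\log T)/(2K)$. Then
\[
|\bar\psi-\psi|\le b\,e^{2K|v|}(|v|-r_T)_+\le b\,e^{4K|v|}/T,\qquad
|\nabla\bar\psi|\le b\min\{e^{2K|v|},T\}.
\]
Treating $|v'|\le T$ and $|v'|>T$ separately shows that the local Lipschitz constant of
$\bar\psi(y,\cdot)$ on the segment from $v$ to $v-v'/T$ is at most
$Cb(y)e^{2K|v|}(1+|v'|)$.

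Fix a real Schwartz function $\kappa$ on $\R^2$ with integral one and Fourier transform
supported in the unit disc. For any $m$ derivatives along unit vectors,
$(1+|v|^2)^2|\partial^m\kappa(v)|\le C(m+1)^4$, as is seen by applying $(1-\Delta)^2$ on
the Fourier side. Hence $\int(1+|v|)|\partial^m\kappa|\le C^{m+1}$. Define
$\psi_T(y,v)=\int\bar\psi(y,v-v'/T)\kappa(v')\,dv'$. Placing one derivative on
$\bar\psi$ and the others on $\kappa$, we obtain, for $m\ge1$,
\begin{equation}\label{eq:smooth}
|\psi_T-\psi|\le\frac CT\,b(y)e^{4K|v|},\qquad
\|\nabla^m\psi_T(y,v)\|\le\frac{(CT)^m}{T}\,b(y)e^{2K|v|}.
\end{equation}

\textbf{Step 2. Expand level by level.}
Let $J=\lceil\log_2T\rceil$. For $1\le j\le J$ put
\[
\delta_j=V_j-V_{j-1}\quad(V_0=0),\qquad v_j=X\cdot\delta_j(\sm)\in\R^2,\qquad
m_j=\lceil C_1T^22^{-j}\rceil,
\]
where $C_1\ge1$ is chosen in Step~3. Then $|\delta_j(\sm)|\le C2^{-j}$ and
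$T/2\le m_j\le2C_1T^22^{-j}$. Let $\chi(t_1,\dots,t_J)=\psi_T(Y,\sum_jt_jv_j)$. Let
$\mathsf P_j$ take the Taylor polynomial of degree $m_j-1$ in the variable $t_j$ at $0$.
With $|l|=\sum_jl_j$, define
\begin{equation}\label{eq:multi}
\Xi=(\mathsf P_1\cdots\mathsf P_J\chi)(1,\dots,1)
=\sum_{l:\ 0\le l_j<m_j}
\frac{\nabla^{|l|}\psi_T(Y,0)[v_1^{\otimes l_1},\dots,v_J^{\otimes l_J}]}
{l_1!\cdots l_J!}.
\end{equation}

\textbf{Step 3. Control the bias.}
Write $\mathsf P_j=\mathrm{Id}-\mathsf R_j$ and expand the product. For a nonempty set
$S$ of indices, the integral form of the remainder in each variable of $S$ and
\eqref{eq:smooth} give
\[
\Big|\Big(\prod_{j\in S}\mathsf R_j\,\chi\Big)(1,\dots,1)\Big|
\le\frac{b(Y)}T\,e^{2K\sum_j|v_j|}\prod_{j\in S}\frac{(CT|v_j|)^{m_j}}{m_j!}.
\]
From $m!\ge(m/e)^m$ and $t\le\exp(t^2/(2e))$ we get $x^m/m!\le2^{-m}\exp(2ex^2/m)$ for
$x\ge0$. We sum over $S$ and use $\prod_j(1+2^{-m_j})\le\exp(J2^{-T/2})\le C$ to obtain
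\[
|\Xi-\chi(1,\dots,1)|\le\frac{C\,b(Y)}T\,e^{2K\sum_j|v_j|}
\exp\Big(\frac C{C_1}\sum_j2^{-j}|2^jv_j|^2\Big),
\]
with $C$ independent of $C_1$. The variables $|2^jv_j|$ are sub-Gaussian with a common
constant. By Jensen's inequality with weights $2^{-j}$, the first exponential has
$L^4$ norm at most $C$. For $C_1$ large enough, the second has $L^2$ norm at most $2$.
Thus $\E|\Xi-\chi(1,\dots,1)|\le C/T$.

Now $\chi(1,\dots,1)=\psi_T(Y,X\cdot V_J(\sm))$ and $|V_J(\sm)-w_\star|\le1/T$. By
\eqref{eq:smooth} and the envelope condition,
\begin{equation}\label{eq:bias}
|\E\,\Xi-L(\psi)|\le C/T.
\end{equation}

\textbf{Step 4. Control the degree and the size.}
Every order $d=|l|$ in \eqref{eq:multi} satisfies $d\le\sum_jm_j\le CT^2$. The
expectation of the corresponding numerator is a sum of $2^d$ contractions of the tensors
\[
\E\big[\partial_1^i\partial_2^{d-i}\psi_T(Y,0)\,X^{\otimes d}\big],\qquad0\le i\le d,
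\]
with the $\theta$- or $u$-halves of the vectors $\delta_j(\sm)$. By \eqref{eq:smooth},
each of these tensors is $C(CT\sqrt d)^d$ times the mean of a feature. We append these
features to those of $V_1,\dots,V_J$, which gives at most $CT^4$ in total. Then
$\E\,\Xi=\Phi(\sm)$ for a polynomial $\Phi$ that does not depend on $P$. Since
$\sum_j2^{-j}N_j\le C$, its degree is at most
\[
D:=1+\sum_{j\le J}m_jN_j\le CT^2.
\]
On the unit ball we have $|\delta_j|\le2e^{N_j}$. Also $T\sqrt d\le CT^2\le C2^jm_j$.
Hence, on that ball,
\[
|\Phi|\le C\prod_{j\le J}\sum_{l<m_j}\frac{(C2^jm_je^{N_j})^l}{l!}
\le C\prod_{j\le J}(C2^je^{N_j})^{m_j}e^{m_j}\le e^{CT^2}.
\]

\textbf{Step 5. Conclusion.}
Let $\hat L(\psi)=\hat\Phi$. For small $c_0$ we have $D\le n$, and
Proposition~\ref{prop:unbiased} gives
\[
\Var\hat L(\psi)\le(2\gamma)^{CT^2}/n=n^{Cc_0-1}\le n^{-1/2}.
\]
By \eqref{eq:bias}, the bias is at most $C/T\le C\rate$. For the last statement of the
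theorem, apply Proposition~\ref{prop:unbiased} to the two coordinates of $x\cdot V_J$.
They have degree at most $D$, are bounded by $e^D$ on the unit ball, and have bias at
most $1/T$. Finally, $n^{-1/4}\le C\rate$.
\end{proof}

\subsection{Intermediate Results}\label{app:inter}

\begin{proof}[Proof of Proposition~\ref{prop:unbiased}]
\textbf{Step 1. Define the estimator.}
Write $\Phi=\sum_{l\le D}\Phi_l$ with $\Phi_l$ homogeneous of degree $l$. Let
$\check\Phi_l$ be the symmetric $l$-linear form whose diagonal is $\Phi_l$. Take $D$
disjoint batches of $n_1=\lfloor n/D\rfloor$ samples, and let $\st_i$ be the mean of
$\mathsf f$ over batch $i$. With independent uniform signs $\sigma_i$, set
\begin{equation}\label{eq:est}
\hat\Phi=\sum_{l=0}^D\check\Phi_l(\st_1,\dots,\st_l)
=\sum_{l=0}^D\frac{D^l}{l!}\,
\E_\sigma\Big[\sigma_1\cdots\sigma_l\,
\Phi_l\Big(\frac1D\sum_{i=1}^D\sigma_i\st_i\Big)\Big].
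\end{equation}
The second equality holds because averaging over the signs keeps only the terms that
contain each of $\st_1,\dots,\st_l$ exactly once. By independence,
$\E\hat\Phi=\Phi(\sm)$.

Applying (T2) along lines through the origin gives $|\Phi_l|\le C^DM$ on the unit ball.
The same sign identity with $l$ vectors then gives
$\|\check\Phi_l\|\le(l^l/l!)C^DM$. Consequently, in the dual norm,
\begin{equation}\label{eq:grad}
\|\nabla\Phi_l(\st)\|_*\le C^DM(1+\|\st\|)^D.
\end{equation}

\textbf{Step 2. Pass to Gaussian batches.}
The estimator is affine in each of the independent vectors $\st_i$. Its variance
therefore depends only on their means and covariances. We may thus replace $\st_i$ by
$\sm+\sG_i/\sqrt{n_1}$, where the $\sG_i$ are independent copies of a centered Gaussian
vector $\sG$ with the covariance of $\mathsf f(Z)$.

By \eqref{eq:holder}, a component of $\sG$ of order $d$, evaluated at unit vectors, has
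standard deviation at most $2^{-d}$. The dual unit ball is the convex hull of these
evaluations and their negatives. So every functional of dual norm at most one has
variance at most one.

For $d\ge1$, the norm of a tensor of order $d$ is at most twice its maximum absolute
value over $d$-tuples from a $1/(2d)$-net of the sphere. There is such a net with at
most $(1+4d)^p$ points. The expected norm of the component is therefore at most
$C2^{-d}\sqrt{pd\log(1+4d)}\le C\sqrt p$, and the last bound also holds for $d=0$. By
(T1) and a sum over components,
\begin{equation}\label{eq:gnorm}
\E\|\sG\|^{2D}\le N\big(C(p+D)\big)^D.
\end{equation}

\textbf{Step 3. Bound the variance.}
For fixed signs, $D^{-1}\sum_i\sigma_i\st_i$ now has the law of
$\bar\sigma\sm+\sG/\sqrt{Dn_1}$, where $|\bar\sigma|\le1$ and $Dn_1\ge n/2$. By the
Poincar\'e inequality in (T1), \eqref{eq:grad}, and \eqref{eq:gnorm}, the variance of
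$\Phi_l$ at this point is at most
\[
\frac2n\,C^DM^2\,\E\big(2+\|\sG\|\sqrt{2/n}\big)^{2D}\le\frac{NM^2(C\gamma)^D}n.
\]
Apply the triangle inequality for standard deviations to \eqref{eq:est}, and use
$\sum_lD^l/l!\le e^D$.
\end{proof}

The derivatives of the logistic loss have complex poles, so we approximate the loss by
an entire function before continuing the ridge path. Let $\rho=1/(4K)$ and
$k_\lambda(t)=e^{-t^2}\sin(\lambda t)/(\pi t)$ for $\lambda\ge1$.

\begin{lemma}\label{lem:entire}
Let $f$ be holomorphic near the strip $|\im s|\le2\rho$, with $|f(s)|\le Ce^{K|s|}$
there. Then $f_\lambda(s)=\int_\R f(t)k_\lambda(s-t)\,dt$ is entire, and
\[
|f_\lambda(s)-f(s)|\le Ce^{K|s|-\rho\lambda}\quad(|\im s|\le\rho),\qquad
|f_\lambda(s)|\le Ce^{K|s|+C\lambda(\im s)^2}\quad(s\in\mathbb C).
\]
\end{lemma}

\begin{proof}
The kernel is entire with Gaussian decay on horizontal lines, so $f_\lambda$ is entire.
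Let $|\im s|\le\rho$. Shifting the contour gives
$f_\lambda(s)=\int_{\im t=-\rho}f(s+t)k_\lambda(t)\,dt$. Write
$\sin(\lambda t)=(e^{i\lambda t}-e^{-i\lambda t})/(2i)$, and move the contour of the
first term to $\im t=\rho$. This collects the residue term $f(s)$. In both remaining
integrals the exponential has modulus $e^{-\rho\lambda}$ and $|t|\ge\rho$. This proves
the first bound, and also the second for $|\im s|\le\rho$. For $|\im s|>\rho$ and real
$t$, the second bound follows from
\[
|k_\lambda(s-t)|\le(\pi\rho)^{-1}
\exp\big(-(\operatorname{Re}s-t)^2+(\im s)^2+\lambda(\im s)^2/\rho\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
The vector $w_\star$ is a zero of
\[
G(w)=\Big(\E[\ell'(Y,X^\top\theta)X],\ \
\E[\ell''(Y,X^\top\theta)(X^\top u)X]-a\Big).
\]

\textbf{Step 1. The real path.}
Pseudo self-concordance gives $\ell''(y,s')\le e^{K|s-s'|}\ell''(y,s)$. For
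$|\theta|\le K$ and unit $v$, the Cauchy--Schwarz inequality then yields
\[
K^{-2}\le(v^\top H_\star v)^2\le v^\top\nabla^2F(\theta)v\cdot
\E\big[\ell''(Y,X^\top\theta_\star)(X^\top v)^2e^{K|X^\top(\theta-\theta_\star)|}\big].
\]
The last factor is at most $C$, so $\nabla^2F(\theta)\succeq c\mathbf I$ for
$|\theta|\le K$.

For $s\in[0,1]$, the equation $(1-s)w+sG(w)=0$ has a unique real solution
$w(s)=(\theta(s),u(s))$. Indeed, $\theta(s)$ is the minimizer of
$(1-s)|\theta|^2/2+sF(\theta)$, so $|\theta(s)|\le|\theta_\star|\le K$. Moreover,
$u(s)=sA_s^{-1}a$, where
$A_s=(1-s)\mathbf I+s\nabla^2F(\theta(s))\succeq c\mathbf I$. The Jacobian
$\mathcal J_s=(1-s)\mathbf I+s\nabla G(w(s))$ is block triangular. Its diagonal blocks
equal $A_s$, and its off-diagonal block has norm at most $C$. Hence
$\|\mathcal J_s^{-1}\|\le C$. By the implicit function theorem, $|w'(s)|\le C$. The path
runs from $w(0)=0$ to $w(1)=w_\star$.

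\textbf{Step 2. A holomorphic path.}
Define $\ell'_\lambda$ by $\ell''_\lambda=(\ell'')_\lambda$ and
$\ell'_\lambda(y,0)=\ell'(y,0)$, and define $G_\lambda$ as $G$ with this loss. By
\ref{as:loss} and Cauchy's estimates, Lemma~\ref{lem:entire} applies to $\ell''$,
$\ell'''$, and $\ell''''$. Convolution commutes with differentiation, so the lemma
controls the corresponding derivatives of $\ell_\lambda$, and by integration also
$\ell'_\lambda$. At each point $w(s_0)$ of the real path, therefore,
\[
|G_\lambda-G|+\|\nabla G_\lambda-\nabla G\|\le Ce^{-\rho\lambda}.
\]
Let $r=c/\sqrt\lambda$ with $c$ small. On the complex ball of radius $r$ around
$w(s_0)$, the growth factor $\exp(C\lambda\ip{X}{\im\theta}^2)$ from
Lemma~\ref{lem:entire} has $L^4$ norm at most $2$. Apart from the constant $a$, each
directional derivative of $G_\lambda$ of order at most two, tested against a unit
vector, is a sum of boundedly many terms of the following form: the expectation of
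$\ell^{(i)}_\lambda(Y,X^\top\theta)$, $1\le i\le4$, times at most four linear forms in
$X$ of bounded norm. Hence $G_\lambda$ is holomorphic on this ball, and $G_\lambda$,
$\nabla G_\lambda$, and $\nabla^2G_\lambda$ are bounded there by $C$.

Let $\beta=c'r$. For complex $s$ with $|s-s_0|<2\beta$, consider on this ball the map
\[
w\mapsto w-\mathcal J_{s_0}^{-1}\big((1-s)w+sG_\lambda(w)\big).
\]
Its derivative has norm at most $C(\beta+r+e^{-\rho\lambda})$. It moves the center by at
most $C(|s-s_0|+e^{-\rho\lambda})$. If $c'$ is small and $\lambda$ exceeds a constant,
these two quantities are at most $1/2$ and $r/8$. The map then has a unique fixed point
in the ball. This point lies within $r/4$ of the center and is holomorphic in $s$.

If the discs around $s_0$ and $s_1$ overlap, then $|w(s_0)-w(s_1)|\le C\beta\le r/4$, so
the two fixed points agree by uniqueness. We obtain a holomorphic function $w_\lambda$
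on the open $2\beta$-neighborhood of $[0,1]$ with
\begin{equation}\label{eq:holpath}
w_\lambda=s\big(w_\lambda-G_\lambda(w_\lambda)\big),\qquad|w_\lambda|\le C,\qquad
|w_\lambda(1)-w_\star|\le Ce^{-\rho\lambda}.
\end{equation}

\textbf{Step 3. Its Taylor coefficients are polynomials in the moments.}
Write $\ell'_\lambda(y,s)=\sum_{d\ge0}c_d(y)s^d$. Then
$\|c_d(Y)\|_4\le C^{d+1}(\lambda/(d+1))^{d/2}$. For $d=0$ this is \ref{as:tail}. For
$d\ge1$ it follows from Lemma~\ref{lem:entire} and Cauchy's estimate for
$\ell''_\lambda$ on the circle of radius $\sqrt{d/\lambda}$. Hence
$\mathsf M_d=\E[c_d(Y)X^{\otimes(d+1)}]$ is the mean of a feature, multiplied by a
factor of at most $(C\sqrt\lambda)^{d+1}$.

Near $0$ we have $w-G_\lambda(w)=\sum_{d\ge0}\mathsf A_d[w,\dots,w]$, where
$\mathsf A_0=(-\mathsf M_0,a)$ and, for $d\ge1$,
\[
\mathsf A_d[w^1,\dots,w^d]=\mathbf 1_{\{d=1\}}w^1-
\big(\mathsf M_d[\theta^1,\dots,\theta^d,\cdot\,],\ \
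d\,\mathsf M_d[\theta^1,\dots,\theta^{d-1},u^d,\cdot\,]\big).
\]
We regard $\mathsf A_d$ as an affine function of the moment vector. On the unit ball,
its norm is at most $\Gamma^{d+1}$ with $\Gamma=C\sqrt\lambda$. By \eqref{eq:holpath},
the coefficients of $w_\lambda(s)=\sum_{l\ge1}w_ls^l$ satisfy
\begin{equation}\label{eq:rec}
w_1=\mathsf A_0,\qquad
w_l=\sum_{d=1}^{l-1}\ \sum_{l_1+\dots+l_d=l-1}\mathsf A_d[w_{l_1},\dots,w_{l_d}].
\end{equation}
This recursion defines $w_l(\st)$ as a real polynomial of degree at most $l$ in the
first $l$ features. Unrolled, it is a sum over the plane rooted trees with $l$ vertices.
There are at most $4^l$ such trees, and on the unit ball each contributes at most
$\Gamma^{2l-1}$. So $|w_l(\st)|\le(2\Gamma)^{2l}$ there.

\textbf{Step 4. Resum the series.}
Let
\[
\varpi(\zeta)=-\beta\log(1-\zeta),\qquad\zeta_1=1-e^{-1/\beta},\qquad
\zeta_2=1-e^{-1-1/\beta}.
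\]
Then $\varpi(0)=0$ and $\varpi(\zeta_1)=1$. For $|\zeta|\le\zeta_2$ we have
$-\beta\le\operatorname{Re}\varpi\le1+\beta$ and $|\im\varpi|\le\pi\beta/2$. So
$\varpi(\zeta)$ lies in the domain of $w_\lambda$.

The Taylor polynomial of degree $N$ of $w_\lambda\circ\varpi$, evaluated at $\zeta_1$,
equals $V(\sm)$, where $V=\sum_{l\le N}\tau_lw_l$. Here $\tau_l$ is the Taylor
polynomial of degree $N$ of $\varpi^l$, evaluated at $\zeta_1$. Since $\varpi$ has
nonnegative coefficients, $0\le\tau_l\le1$. As $1-\zeta_1/\zeta_2\ge e^{-1/\beta}/2$,
Cauchy's estimates give
\[
|V(\sm)-w_\lambda(1)|\le C\sum_{i>N}(\zeta_1/\zeta_2)^i
\le Ce^{1/\beta}\exp\big(-Ne^{-1/\beta}/2\big).
\]
Take $N=\lceil2e^{1/\beta}(\lambda+1/\beta)\rceil\le e^{C\sqrt\lambda}$. With
\eqref{eq:holpath}, this gives $|V(\sm)-w_\star|\le Ce^{-\rho\lambda}$. On the unit
ball, $|V|\le N(2\Gamma)^{2N}\le\exp(e^{C\sqrt\lambda})$. To finish, let $V_j$ be this
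polynomial for $\lambda=C_2j$, with $C_2$ a large constant.
\end{proof}

\section{Computational Bound}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Formula \eqref{eq:est} involves $2^D$ sign vectors. For each of them, all the values
$\Phi_l$ are obtained by interpolation from the values of $\Phi$ at $D+1$ multiples of
the argument. Each such argument has the form $\sum_i\omega_i\mathsf f(Z_i)$ with real
weights $\omega_i$. Evaluating $\Phi$ there amounts to replacing expectations by
weighted sums over the sample.

The recursion \eqref{eq:rec} is then arithmetic with truncated power series. At stage
$l$ we compute the products $X_i\cdot w_{l-1}$, compose scalar series of length at most
$D$ for each $i$, and form two linear combinations of the $X_i$. All the vectors
$\delta_j$ thus cost $np\,D^{O(1)}$ operations.

The sum \eqref{eq:multi} has at most $D^J\le e^{C\log^2D}$ terms. For each sample, a term
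is evaluated by expanding a product of at most $D$ linear forms in two variables, at
cost $D^{O(1)}$. The total is $O(3^Dnp)$. Since $D\le Cc_0\log n$, it suffices to take
$c_0$ small in terms of $K$ and $\eta$.
\end{proof}

\section{Most Influential Subset: Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first inequality is \eqref{eq:sq}. For the second, let $f$ be $1$-Lipschitz with
$f(0)=0$. By \ref{as:loss}, the function $\psi_f(y,s,t)=f(-\ell'(y,s)t)$ has envelope
$2+|\ell'(y,0)|$. Also $L(\psi_f)=\nu f$, where $\nu f=\int f\,d\nu$.

Let $m=\lceil1/\rate\rceil$, and consider the grid $\{i/m:|i|\le m^2\}$. For
$-m^2\le i<m^2$, let $f_i$ vanish at $0$ and have derivative
$\mathbf 1_{(i/m,(i+1)/m)}$. Probability measures $\mu,\mu'$ on the grid satisfy
$\W(\mu,\mu')=\sum_i|\mu f_i-\mu'f_i|$. Define $\hat\nu$ as a probability measure on the
grid that minimizes $\sum_i|\hat\nu f_i-\hat L(\psi_{f_i})|$. This is a linear program
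with $O(\log n)$ variables and constraints. The running time follows from
Proposition~\ref{prop:cost}, applied with $\eta/2$.

Let $\nu^\circ$ be the law of $\phi(Z)$ after clipping to $[-m,m]$ and unbiased random
rounding to a neighboring grid point. Then $\nu^\circ f_i=\nu f_i$ for all $i$, and
$\W(\nu,\nu^\circ)\le(1+\E\phi(Z)^2)/m\le C\rate$. By the minimality of $\hat\nu$,
\[
\E\,\W(\hat\nu,\nu^\circ)\le2\sum_i\E|\hat L(\psi_{f_i})-\nu f_i|
\le2\sum_i|\E\hat L(\psi_{f_i})-\nu f_i|+Cm^2n^{-1/4}.
\]
By linearity, the last sum is the bias of $\hat L(\psi_f)$ for a single function
$f=\sum_i\pm f_i$. This function is $1$-Lipschitz, so the sum is at most $C\rate$.
Finally, $m\le C\sqrt{\log n}$ gives $m^2n^{-1/4}\le C\rate$.
\end{proof}

\section{Most Influential Subset: Lower Bound}\label{app:lower}

\subsection{Setup}

In this section, constants depend at most on $\alpha$, and $n$ is large. We use the
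following lemma, proved in Section~\ref{app:mm}.

\begin{lemma}\label{lem:mm}
For each integer $m\ge2$ there are two pairs $(\xi_0,\xi_1)$ of symmetric random
variables with the following properties. In each pair, $\E\xi_0^j=\E\xi_1^j$ for
$j<2m$, $\E e^{\xi_i^2/2}\le C$, and $\xi_i$ has a density $q_i\le e^B$ with respect to
$N(0,1)$. Moreover,
\begin{enumerate}[label=(\roman*),nosep]
\item for the first pair, $B=C$ and the two laws are at $\W$-distance at least
$c/\sqrt m$;
\item for the second pair, $B=C\log m$ and $\big|\E|\xi_0|-\E|\xi_1|\big|\ge c/\sqrt m$.
\end{enumerate}
\end{lemma}

By rotation, we may take $a=e_1$. Write $X=(X^1,X')\in\R\times\R^{p-1}$, choose one of
the two pairs, and set
\[
m=2+\Big\lceil\frac{12\log n}{\log(16\gamma)}\Big\rceil,\qquad
\beta=\min\Big\{\alpha,1-\alpha,\frac1{10}\Big\},\qquad
\tau=\min\Big\{1,\frac{\sqrt\gamma}{200B}\Big\}.
\]
Note that $m^{-1/2}\ge c\rate$. For a unit vector $v\in\R^{p-1}$ and $i\in\{0,1\}$, the
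distribution $P_{v,i}$ draws one of three types of point. The densities below are with
respect to $N(0,\mathbf I_{p-1})$.
\begin{itemize}[nosep]
\item Type 1, with probability $\beta$: $X^1$ is a uniform sign, and given $X^1$ the
vector $X'$ has density $1+X^1\operatorname{sign}\ip{x'}{v}/200$.
\item Type 2, with probability $\beta\tau$: $X^1=0$, and $X'$ has density
$q_i(\ip{x'}{v})$.
\item Type 3, otherwise: $X=0$.
\end{itemize}
The label $Y$ is independent of $X$. It is uniform on $\{-1,1\}$ for the least squares
and logistic losses, and uniform on $\{0,2\}$ for the Poisson loss.

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
\textbf{Step 1. Compute the targets.}
We have $\theta_\star=0$, and $H_\star$ equals $\Sigma=\E XX^\top$, or $\Sigma/4$ for
the logistic loss. Put $\chi=\sqrt{2/\pi}/200$ and $s^2=\E\xi_0^2=\E\xi_1^2$. Type 1
alone gives $\Sigma\succeq\beta(1-\chi)\mathbf I$. The vector $X$ is sub-Gaussian with
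an absolute constant. Hence $P_{v,i}\in\Pp$ for $K\ge K_0$.

The span of $e_1$ and $(0,v)$ is invariant under $\Sigma$, which acts on it as
$\beta\left(\begin{smallmatrix}1&\chi\\ \chi&1+\tau s^2\end{smallmatrix}\right)$.
Inverting this matrix gives
\begin{equation}\label{eq:phi}
\phi(Z)=\sigma\big(c_1X^1-c_2\ip{X'}{v}\big),\qquad c_2\ge c/\beta.
\end{equation}
Here $\sigma$ is a uniform sign determined by $Y$, and $c_1,c_2$ depend on neither $v$
nor $i$. So the influence distribution $\nu_i$ does not depend on $v$, and
\[
\nu_0-\nu_1=\beta\tau\big(\mathrm{Law}(c_2\xi_0)-\mathrm{Law}(c_2\xi_1)\big).
\]
Each $\nu_i$ is symmetric and puts mass at most $\beta$ on each open half-line. Thus $0$
is an $\alpha$-quantile, and (T3) gives $S_\alpha(\nu_i)=\E|\phi|/(2(1-\alpha))$. By
Lemma~\ref{lem:mm},
\begin{equation}\label{eq:gap}
\W(\nu_0,\nu_1)\ge c\tau\rate\ \text{ for pair (i)},\qquad
|S_\alpha(\nu_0)-S_\alpha(\nu_1)|\ge c\tau\rate\ \text{ for pair (ii)}.
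\end{equation}

\textbf{Step 2. The posterior of $v$ is diffuse.}
Draw $v$ uniformly from the sphere. Condition on the types, labels, and first
coordinates of the sample, whose law depends on neither $v$ nor $i$. Assume that at most
$n\tau$ points have type 2. By Markov's inequality, this fails with probability at most
$\beta$.

Consider any subset of the sample, where each point of type 2 may use either $q_0$ or
$q_1$. Relative to the Gaussian reference measure, the likelihood of its vectors $X'$ of
types 1 and 2 is at most $\exp(n/200+n\tau B)$ for every $v$. Under the mixture over
$v$, the marginal likelihood is below $n^{-2}$ with probability at most $n^{-2}$.
Outside this event, the posterior $\Pi$ of $v$ has density at most $e^{\mathcal I}$ with
respect to the uniform law, where
\[
\mathcal I=n/200+n\tau B+2\log n.
\]
Let $v,v'$ be independent draws from $\Pi$, and set $r=2m+\mathcal I$. By (T4),
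$\E|\ip{v}{v'}|^r\le e^{\mathcal I}(r/(p-1))^{r/2}$. For large $n$ we have
$r\le3n\sqrt\gamma/200$ and $p-1\ge\gamma n/2$. Therefore
\begin{equation}\label{eq:overlap}
\|\ip{v}{v'}\|_{2m}\le\|\ip{v}{v'}\|_r\le e\sqrt{r/(p-1)}\le(16\gamma)^{-1/4}.
\end{equation}

\textbf{Step 3. Change one point at a time.}
Switch the points of type 2 from $q_0$ to $q_1$ one by one. At each switch, the joint
law of $v$ and the other points is unchanged. Given the other points, the two
conditional densities of the switched point differ by
\[
\Delta(x')=\int(q_1-q_0)(\ip{x'}{v})\,\Pi(dv).
\]
By moment matching, $q_1-q_0=\sum_{j\ge2m}a_j\mathrm h_j$ in the orthonormal Hermite
basis, with $\sum_ja_j^2\le e^{2B}$. By (T4) and \eqref{eq:overlap}, the Gaussian $L^2$
norm of $\Delta$ satisfies
\[
\|\Delta\|_2=\Big(\sum_{j\ge2m}a_j^2\,\E\ip{v}{v'}^j\Big)^{1/2}
\le e^B(16\gamma)^{-m/4}\le e^Bn^{-3}\le n^{-2}.
\]
Including the exceptional event of Step~2, each switch changes the law of the sample by
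at most $2n^{-2}$ in total variation. The two mixtures
$\int P_{v,i}^{\otimes n}\,dv$ are thus at total variation distance at most
$\beta+2/n\le1/2$.

For pair (i) we have $\tau\ge c$. For pair (ii) we have
$\tau\ge c\min\{1,\sqrt\gamma/\log\log n\}$. Now \eqref{eq:gap} and (T5) give
\eqref{eq:lb1} and \eqref{eq:lb2}.

\textbf{Step 4. Individual scores.}
Use the same construction with $\tau=0$, and let $\Pi$ be the posterior given the whole
sample. On type 1, the density of $X'$ is at least $1/2$. By \eqref{eq:phi}, the
posterior mean of $\int(\hat\phi-\phi)^2dP$ is therefore at least
\[
\frac{\beta c_2^2}2\,\E_{g\sim N(0,\mathbf I)}\Var_{v\sim\Pi}\ip{g}{v}
=\frac{\beta c_2^2}2\big(1-\E\ip{v}{v'}\big).
\]
By \eqref{eq:overlap}, $\E\ip{v}{v'}\le1/2$ with probability at least $1-n^{-2}$. This
proves \eqref{eq:lb3}.
\end{proof}

\subsection{Intermediate Results}\label{app:mm}

\begin{proof}[Proof of Lemma~\ref{lem:mm}]
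For $|j|\le m$, let $\omega_j=\binom{2m}{m+j}/\binom{2m}m$. These weights are symmetric
and decrease in $|j|$. They satisfy
\[
\omega_j=\prod_{i=1}^{|j|}\Big(1-\frac{2i-1}{m+i}\Big)\le e^{-j^2/(2m)},\qquad
\sum_j\omega_j\ge\sqrt m.
\]
Also $\sum_j(-1)^j\omega_jQ(j)=0$ for every polynomial $Q$ of degree less than $2m$,
because this sum is a multiple of a finite difference of order $2m$. We first build
discrete pairs $(U_0,U_1)$.

For (i), let $U_0$ and $U_1$ have weights proportional to $\omega_j$ on the even and on
the odd integers, respectively. Their moments of order less than $2m$ agree. Each atom
has mass at most $2\omega_j/\sqrt m$.

For (ii), let $\Lambda$ be the signed measure with mass
$\Lambda_j=(-1)^j\omega_j/(4j^2-1)$ at each integer $|j|\le m$, and mass
$-\frac12\sum_j\Lambda_j$ at each of $\pm\frac12$. It annihilates $1$, $t$, and
$(4t^2-1)Q(t)$ for $\deg Q<2m$. Hence it annihilates all polynomials of degree less than
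$2m$. By the alternating series bound,
\[
\int|t|\,d\Lambda=\sum_j\Lambda_j\Big(|j|-\frac12\Big)
=\frac12\Big(1-\frac{2\omega_1}3+\frac{2\omega_2}5-\cdots\Big)\ge\frac16.
\]
Since $\Lambda_0=-1$ and $\sum_j|\Lambda_j|\le2$, the positive and negative parts of
$\Lambda$ have a common mass in $[1,2]$. Let $U_0,U_1$ follow these parts after
normalization. Then $\E|U_0|-\E|U_1|\ge1/12$.

In both cases set $\xi_i=(U_i+U')/(2\sqrt m)$, where $U'$ is independent and uniform on
$[-1/48,1/48]$. Symmetry and moment matching are preserved. In case (i), the two
supports are at distance at least $1/(4\sqrt m)$. In case (ii),
$\E|\xi_0|-\E|\xi_1|\ge1/(48\sqrt m)$.

At $t=j/(2\sqrt m)$ we have $\omega_j\le e^{-2t^2}$. So the Lebesgue density of $\xi_i$
is at most $Ce^{-t^2}$ in case (i), and at most $C\sqrt m\,e^{-t^2}$ in case (ii). This
gives the values of $B$. The bound on $\E e^{\xi_i^2/2}$ follows from the density bound
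in case (i), and from $|\Lambda_j|\le\omega_j/|4j^2-1|$ in case (ii).
\end{proof}

\section{Technical Tools}\label{app:tools}

\begin{enumerate}[label=(T\arabic*)]
\item \emph{Gaussian Poincar\'e inequality and concentration}
\citep[Chapters 3 and 5]{blm}. Let $\sG$ be a centered Gaussian vector in a
finite-dimensional normed space. Suppose that every functional of dual norm at most one
has variance at most one. Then $\Var f(\sG)\le\E\|\nabla f(\sG)\|_*^2$ for every
polynomial $f$, and $(\E\|\sG\|^q)^{1/q}\le\E\|\sG\|+C\sqrt q$ for $q\ge1$.

\item \emph{Coefficient bound.} If a real polynomial of degree at most $D$ is bounded by
$M$ on $[-1,1]$, its coefficients are at most $3^{D+1}M$ in absolute value. Indeed, its
Chebyshev coefficients are at most $2M$, and the coefficients of the $j$-th Chebyshev
polynomial are at most $3^j$.

\item \emph{Superquantiles} \citep{ru}. If $Q_\nu$ is the quantile function of $\nu$ and
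$t_\alpha$ is any $\alpha$-quantile, then
\[
S_\alpha(\nu)=\frac1{1-\alpha}\int_\alpha^1Q_\nu
=t_\alpha+\frac1{1-\alpha}\int(t-t_\alpha)_+\,\nu(dt).
\]
The distance $\W$ equals the $L^1$ distance between quantile functions, which gives
\eqref{eq:sq}. It also equals the $L^1$ distance between distribution functions.

\item \emph{Spheres and Hermite polynomials.} If $v$ is uniform on the unit sphere of
$\R^d$ and $r\ge2$, then
$\E|v_1|^r=\E|g_1|^r/\E|g|^r\le(r/d)^{r/2}$, where $g\sim N(0,\mathbf I_d)$. For unit
vectors $v,v'$, the orthonormal Hermite polynomials satisfy
$\E[\mathrm h_j(\ip{g}{v})\,\mathrm h_k(\ip{g}{v'})]
=\mathbf 1_{\{j=k\}}\ip{v}{v'}^j$.

\item \emph{Le Cam's bound.} Suppose that a target is constant under each of two priors,
and that the two values are at distance $\Delta$ in some metric. If the two mixture laws
of the sample are at total variation distance $t$, then every estimator has maximal
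expected error at least $\Delta(1-t)/2$. This follows by integrating the triangle
inequality against the minimum of the two mixture densities.
\end{enumerate}

\end{document}
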